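# Recurrent Neural Networks Without Invertibility: Minimax Forecasting Rates for Nonlinear Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing risk bounds for recurrent neural networks (RNNs) in nonlinear vector ARMA models with exogenous variables require invertibility. We replace invertibility by the absence of moving-average unit roots and determine the minimax forecasting rate up to logarithms. For a β-smooth model with $D$ arguments, the rate is $T^{-2(\beta-1)/(2(\beta-1)+D)}$, so noninvertibility costs one derivative. A penalized least-squares RNN attains this rate without knowing the smoothness, the lag orders or the innovation density. The same estimator attains $T^{-2\beta/(2\beta+D)}$, up to logarithms, when the model is invertible.

## 1 Introduction

Consider the model

$$Y_t=\varphi^\star(\xi_t)+\varepsilon_t,\qquad \xi_t=(Y_{t-1},\dots,Y_{t-p},\varepsilon_{t-1},\dots,\varepsilon_{t-q},X_{t-1}),\tag{1}$$

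where $Y_t\in\mathbb R^r$ and $X_t\in\mathbb R^k$ are observed, $q\ge1$, and $\xi_t$ has dimension $D=(p+q)r+k$.

Chen, Chen, Shen and Xiu (2026) bound the forecasting risk of a least-squares RNN when $\varphi^\star$ is β-smooth and is a contraction in the lagged innovations. Lemmas 10, 12 and 15 of their supplement give, up to logarithms, an estimation error $w_h^4/T$ and a squared approximation error $w_h^{-2\bar\beta/D}$. Here $w_h$ is the hidden width and $\bar\beta=\min\{\beta,(D+3)/2\}$. Balancing the two terms gives the first row below. Logarithms are omitted.

| Result | Moving-average part | Risk |
|---|---|---|
| Chen et al. (2026) | contraction | $T^{-2\bar\beta/(2\bar\beta+4D)}$ |
| Theorems 1(i) and 2 | no unit root, possibly noninvertible | $T^{-2(\beta-1)/(2(\beta-1)+D)}$, minimax |
| Theorem 1(ii) | contraction, or uniformly invertible | $T^{-2\beta/(2\beta+D)}$ |

The second row is the main contribution. It drops invertibility and is nevertheless faster than the first row whenever $\beta>4/3$.

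Without invertibility, the observed past confines the innovations to a manifold, and the best forecast is an integral over that manifold. The integrand contains a Jacobian determinant, so the forecast depends on the derivative of $\varphi^\star$. We show that this dependence is not averaged away. We also show that a network can compute the integral at essentially the cost of storing $\varphi^\star$ once.

Two strands of literature are closest. The first concerns rates for neural networks with dependent data. Kohler and Krzyżak (2020) and Jiao, Wang and Yan (2024) study RNN regression on observed inputs. Kurisu, Fukami and Koike (2022) use sparsity penalties for nonlinear autoregressions. Wieck-Sosa and Shalizi (2026) apply the RNN of Chen et al. to processes with finite-dimensional predictive states. Deng, Shen and Chan (2026) attain the classical rate of Stone (1982) for contractive nonparametric GARCH, and Theorem 1(ii) is the counterpart of their result for (1). None of these papers gives rates for noninvertible models of the form (1).

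The second strand concerns noninvertible linear models (Rosenblatt, 2000). For a known linear moving average, Breidt and Hsu (2005) express the best forecast as a low-dimensional integral. Our Lemma 3 is a nonlinear version, modelled on the formula for conditional densities on unstable manifolds (Sinai, 1972).

Section 2 sets out the model and the estimator, and Section 3 states the results. Sections 4 and 5 contain the proofs.

## 2 Model and Estimator

We write $|\cdot|$ for the maximum norm and its operator norm, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ for $L^2$ norms. For $\gamma=j+s$ with $j\in\mathbb N_0$ and $s\in(0,1]$, the class $\mathcal H^\gamma(\Omega,B)$ contains the functions whose derivatives up to order $j$ are bounded by $B$ and whose $j$th derivatives are $s$-Hölder with constant $B$. A single integer $B\ge2$ serves as the constant in all assumptions.

### 2.1 Assumptions

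The target is the best forecast from the observed past,

$$m_t=\mathbb E[Y_t\mid Y_s,X_s,\ s<t].$$

**Assumption 1.** *The process $(Y_t,X_t,\varepsilon_t)$ is stationary and bounded by $B$, and $\varepsilon_t$ has mean zero given the past of this process. There is a jointly stationary process $V_t$ with mixing coefficients $\alpha(j)\le Be^{-j/B}$ such that, for every $j$, $(Y_t,X_t)$ is almost surely within $Be^{-j/B}$ of a function of $V_{t-j},\dots,V_t$.*

Exponentially α-mixing data satisfy the dependence condition with $V_t=(Y_t,X_t)$.

Let $M_j(x)$ be the Jacobian of $\varphi^\star$ in its $\varepsilon_{t-j}$ argument, and put $M=(M_1,\dots,M_q)$.

**Assumption 2 (No unit root).** *We have $\beta>1$ and $|\varphi^\star(0)|\le B$, and the first partial derivatives of $\varphi^\star$ belong to $\mathcal H^{\beta-1}(\mathbb R^D,B)$. For all sequences $(x_t)_{t\in\mathbb Z}$ in $\mathbb R^D$ and all bounded sequences $(e_t)_{t\in\mathbb Z}$ in $\mathbb R^r$,*

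$$\sup_t|e_t|\le B\sup_t\Big|e_t+\sum_{j=1}^qM_j(x_t)e_{t-j}\Big|.\tag{2}$$

Condition (2) is a form of exponential dichotomy (Coppel, 1978). It implies that $\det(I+\sum_jM_j(x)z^j)$ has no zero on the unit circle. For constant $M_j$, the converse holds with a suitable $B$. By continuity, the number $u$ of zeros inside the circle does not depend on $x$. The invertible case is $u=0$.

For a nonlinear example, put $M_0=I$ and suppose that one lag $j$ dominates:

$$|M_j(x)^{-1}|^{-1}-\sum_{i\ne j}|M_i(x)|\ge 1/B\quad\text{for all }x.$$

Then (2) holds and $u=jr$. The case $j=0$ is a contraction, and every $j\ge1$ is noninvertible.

**Assumption 3.** *The $\varepsilon_t$ are i.i.d. and independent of $X$, with density $a^2$, where $0\le a\in\mathcal H^{\beta-1}(\mathbb R^r,B)$. Let $Y^{(n)}$ solve (1) for $t>-n$, starting from $Y^{(n)}_t=0$ for $t\le-n$. Then $|Y^{(n)}_t|\le B$, and $Y_t^{(n)}\to Y_t$ in probability for every $t$.*

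The condition on $Y^{(n)}$ holds, after enlarging $B$, if $\varphi^\star$ is a contraction in the lags of $Y$.

The last assumption is an alternative to Assumptions 2 and 3. It covers the contractive setting of Chen et al.

**Assumption 4.** *We have $\beta>0$ and $\varphi^\star\in\mathcal H^\beta([-B,B]^D,B)$. On this cube, $|\varphi^\star(y,e,x)-\varphi^\star(y,e',x)|\le(1-1/B)|e-e'|$.*

### 2.2 The RNN estimator

We use the architecture of Chen et al. With $\sigma$ the ReLU, set

$$H_1=0,\qquad H_t=\sigma\big(\rho(Y_{t-1},X_{t-1})+W_hH_{t-1}-v_h\big).$$

The forecast $f_t$ is $\varphi(H_t)$, clipped to $[-B,B]^r$.

**Definition 1.** *For integers $1\le L\le S\le T$, the class $\mathcal R(L,S)$ consists of the networks with the following properties:*

- *$\rho$ and $\varphi$ are ReLU networks with at most $L$ hidden layers, each of width at most $S$.*
- *$H_t$ has dimension at most $L$, and $W_h$ is upper triangular with diagonal entries in $[-1/2,1/2]$.*
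- *At most $S$ parameters are nonzero, and all parameters lie in $[-T,T]$.*

The estimator $\widehat f$ minimizes, over $L$, $S$ and $f\in\mathcal R(L,S)$,

$$\frac1T\sum_{t=2}^T\|Y_t-f_t\|^2+\operatorname{pen}(L,S),\qquad \operatorname{pen}(L,S)=\frac{SL^2\log^4T}{T}.$$

For a fixed network, let $R(f)=\mathbb E\|f_{T+1}-m_{T+1}\|^2$. Thus $R(\widehat f)$ is the excess squared forecast error of the trained network on an independent path.

## 3 Main Results

Throughout, $c$ and $C$ denote positive constants that depend only on $(\beta,B,p,q,r,k)$ and may change between occurrences.

**Theorem 1.** *Suppose that Assumption 1 holds and $T\ge C$.*

*(i) Under Assumptions 2 and 3,*

$$\mathbb E R(\widehat f)\le C\,T^{-\frac{2(\beta-1)}{2(\beta-1)+D}}\log^CT.$$

*(ii) Under Assumption 2 with $u=0$, or under Assumption 4,*

$$\mathbb E R(\widehat f)\le C\,T^{-\frac{2\beta}{2\beta+D}}\log^CT.$$

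No forecasting method can improve the exponent in part (i).

**Theorem 2.** *Fix $\beta>1$, $p,k\ge0$, $q,r\ge1$ and a sufficiently large $B$. For $T\ge C$,*

$$\inf_{\widehat m}\ \sup\ \mathbb E\|\widehat m-m_{T+1}\|^2\ge c\,T^{-\frac{2(\beta-1)}{2(\beta-1)+D}}.$$

*The supremum is over models satisfying Assumptions 1–3. The infimum is over all measurable functions of $(Y_t,X_t)_{1\le t\le T}$ and of an independent training path of length $T$. The bound holds even if the laws of $\varepsilon$ and $X$ are known.*

The estimator differs from that of Chen et al. in using a sparsity penalty and allowing greater depth, and our bounds are in expectation. Like theirs, it is a global minimizer, and we make no claim about training algorithms. The density condition is needed only when $u\ge1$. The lower bound uses models with $u=qr$. Models with unit roots are not covered.

## 4 Technical Lemmas and Their Proofs

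Lemma 1 controls the estimation error. Lemmas 2–5 identify the best forecast and approximate it by a network. Lemmas 6–8 supply the lower bound.

### 4.1 Estimation error

The first proof follows the truncation, covering and interlacing scheme of Chen et al.

**Lemma 1.** *Under Assumption 1, every fixed $f^\circ\in\mathcal R(L^\circ,S^\circ)$ satisfies*

$$\mathbb ER(\widehat f)\le CL^\circ\{R(f^\circ)+\operatorname{pen}(L^\circ,S^\circ)\}.$$

*Proof.* We may assume that $T$ is large and $\operatorname{pen}(L^\circ,S^\circ)\le1$. Comparison with the zero network shows that the selected penalty $\widehat{\operatorname{pen}}$ is at most $C$. Hence only $L\le T^{1/3}$ matters. Write $\|f\|_T^2=T^{-1}\sum_{t=2}^T\|f_t\|^2$.

*Step 1: Memory and covering.* Let $W_+$ be the entrywise absolute value of $W_h$. Conjugation by $\operatorname{diag}((4LT)^{-i})$ makes its row sums at most $3/4$, so $|W_+^j|\le T^{CL}(3/4)^j$.

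It follows that $|H_t|\le T^{CL}$, and that $f_t$ is $T^{CL}$-Lipschitz in the parameters and in the input sequence, uniformly in $t$. Resetting the state $j$ periods earlier changes $f_t$ by at most $T^{CL}(3/4)^j$.

Counting architectures and supports, and discretizing the nonzero parameters, gives a net of $\mathcal R(L,S)$ with log-cardinality at most $CSL\log T$. It approximates all outputs within $1/T$.

With $J=\lceil CL\log T\rceil$, each $f$ also has a bounded stationary proxy $\tilde f_t$. This proxy is a function of $V_{t-J},\dots,V_t$ and is within $1/T$ of $f_t$ for $t>J$. In particular,

$$\mathbb E\|f^\circ-m\|_T^2\le R(f^\circ)+CJ^\circ/T.$$

Put $x=CSL\log T$, with $C$ so large that the sum of $e^{-x}$ over all points of all the nets is at most $T^{-2}$.

*Step 2: In-sample error.* The variables $Y_t-m_t$ are bounded martingale differences. By Hoeffding's lemma, for small $c$,

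$$\mathbb E\exp\Big(c\sum_t\big[2\langle Y_t-m_t,f_t-m_t\rangle-\tfrac12\|f_t-m_t\|^2\big]\Big)\le1.$$

A union bound shows that, outside an event of probability $1/T$, all $L,S,f$ satisfy

$$\|Y-f\|_T^2-\|Y-m\|_T^2\ge\tfrac12\|f-m\|_T^2-Cx/T.$$

Since $Cx/T\le\operatorname{pen}(L,S)/2$, comparing $\widehat f$ with $f^\circ$ and taking expectations gives

$$\mathbb E\big[\|\widehat f-m\|_T^2+\widehat{\operatorname{pen}}\big]\le C\{R(f^\circ)+\operatorname{pen}(L^\circ,S^\circ)\}.\tag{3}$$

*Step 3: Out-of-sample error.* We use Theorem 2 of Merlevède, Peligrad and Rio (2009). For a stationary centered sequence bounded by $C$ with $\alpha(j)\le e^{-j}$, a sum of $n\ge2$ consecutive terms exceeds $z$ in absolute value with probability at most

$$\exp\{-cz^2/(n\varsigma^2+1+z\log^2n)\}.$$

Here $\varsigma^2$ is the variance plus twice the sum of the absolute autocovariances.

Let $U_t=\|\tilde f_t-\tilde f^\circ_t\|^2$ and $J'=\max(J,J^\circ)$. Split $(J',T]$ into progressions of step $2J'$. Along each progression the mixing coefficients are at most $T^{-j}$, so $\varsigma^2\le C\mathbb EU_t+C/T$. Each progression therefore has average at least $\mathbb EU_t/2-CJ'x\log^2T/T$, except with probability $e^{-x}$.

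Outside an event of probability $1/T$, all $L,S,f$ consequently satisfy

$$R(f)\le C\{R(f^\circ)+\|f-f^\circ\|_T^2+L^\circ\operatorname{pen}(L,S)\}.$$

Combining this with (3) proves the lemma. □

### 4.2 The best forecast without invertibility

By stationarity, we consider forecasting $Y_1$ from dates $t\le0$. Assumption 2 is in force. Write

$$\gamma=\beta-1,\qquad \kappa=\min(\gamma,1),\qquad s_t(e)=(e_t,\dots,e_{t-q+1}),$$

and let $\varphi_t(s)=\varphi^\star(Y_{t-1},\dots,Y_{t-p},s,X_{t-1})$.

The companion matrix of the recursion $e_t+M(0)s_{t-1}(e)=0$ has no eigenvalue of modulus one. Let $E^s$ and $E^u$ be its stable and unstable subspaces, so that $\dim E^u=u$. Choose matrices $Q^-$ and $Q^+$ with orthonormal rows and with kernels $E^u$ and $E^s$, respectively.

When $u\ge1$, solving forward for the innovations is unstable. We instead impose conditions at both ends of a window.

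**Definition 2.** *For $e=(e_t)_{-n-q<t\le0}$, let*

$$\Psi_n(e)=\Big(Q^-s_{-n}(e),\ \big(e_t+\varphi_t(s_{t-1}(e))\big)_{-n<t\le0},\ Q^+s_0(e)\Big).$$

*A square matrix is admissible if it is the linear map obtained by replacing each $\varphi_t(s)$ by $M(x_t)s$, for arbitrary points $x_t$. The two boundary blocks of rows are assigned the dates $-n$ and $0$.*

**Lemma 2.** *The following statements hold uniformly in $n$ and in the observations.*

*(i) An admissible $A$ is invertible. If $z$ is supported on a set $I$ of dates, then $|(A^{-1}z)_t|\le Ce^{-c\operatorname{dist}(t,I)}|z|$.*

*(ii) Two admissible matrices satisfy $\big|\log|\det A|-\log|\det A'|\big|\le C\sum_t|M(x_t)-M(x_t')|$.*

*(iii) The map $\Psi_n$ is a diffeomorphism. If $z-z'$ is supported on $I$, then $|\Psi_n^{-1}(z)_t-\Psi_n^{-1}(z')_t|\le Ce^{-c\operatorname{dist}(t,I)}|z-z'|$.*

*Proof.* (i) Given $e$, project $s_{-n}(e)$ orthogonally onto $E^u$, and extend $e$ to the left by the bounded backward homogeneous solution through that projection. Extend $e$ to the right in the same way, using the projection of $s_0(e)$ onto $E^s$. Set $x_t=0$ outside $(-n,0]$.

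Outside the window, the residuals in (2) are at most $C(|Q^-s_{-n}(e)|+|Q^+s_0(e)|)$. Hence $|e|\le C|Ae|$, and so $|A^{-1}|\le C$.

For the decay we use the weighting argument of Combes and Thomas (1973). Each row involves only dates within $q$ of its own. Multiplying rows by $e^{c\operatorname{dist}(t,I)}$ and columns by the reciprocal weights therefore changes $A$ by $O(c)$ in norm. For small $c$, the inverse remains bounded.

(ii) Replace one block row at a time. All intermediate matrices are admissible. A change $\Delta$ has rank at most $r$, so it multiplies the absolute determinant by at most $(1+C|\Delta|)^r$. The same bound applies in reverse.

(iii) Hadamard's theorem states that a $C^1$ self-map of Euclidean space with uniformly bounded inverse Jacobian is a diffeomorphism. It applies because $\nabla\Psi_n$ is admissible. Now integrate (i) along the segment from $z$ to $z'$. □

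Fix a large integer $\ell$, and define the envelopes

$$a_j=a+j\ell^{-1}1_{[-B-j,B+j]^r},\qquad j=0,1,2,3.$$

They satisfy $\|a_j\|_2^\ell\le C$. Also $a_j(e')\le a_{j+1}(e)$ whenever $C|e-e'|^\kappa\le1/\ell$.

Suppose that $\ell$ numbers satisfy $|\hat a_t-a(e_t)|\le\eta1_{[-B-1,B+1]^r}(e_t)$, with $\eta\le1/\ell$. Telescoping gives

$$\Big|\prod\hat a_t-\prod a(e_t)\Big|\le\ell^2\eta\prod a_1(e_t).\tag{4}$$

This applies in particular to $\hat a_t=a(e_t')$, with $\eta=C|e-e'|^\kappa$.

On any measure space, write $\langle F\rangle_G=\int FG^2/\int G^2$, with value zero if $G=0$. The Cauchy–Schwarz inequality gives

$$|\langle F\rangle_G-\langle F\rangle_{G'}|\le4\sup|F|\ \min\{1,\|G-G'\|_2/\|G\|_2\}.\tag{5}$$

A ratio of norms with zero denominator is read as $+\infty$.

**Definition 3.** *For $v\in\mathcal V=[-qrB,qrB]^u$, let $e(v)=\Psi_{3\ell}^{-1}(0,Y,v)$ and $A(v)=\nabla\Psi_{3\ell}(e(v))$. Set*

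$$F(v)=\varphi_1(s_0(e(v))),\qquad G_j(v)=|\det A(v)|^{-1/2}\prod_{-\ell<t\le0}a_j(e_t(v)),\qquad \mu=\langle F\rangle_{G_0}.$$

*Integration is with respect to Lebesgue measure on $\mathcal V$.*

By Lemma 2, $e(v)$ and $F(v)$ are bounded by $C$.

**Lemma 3.** *Under Assumptions 1–3 with $u\ge1$, for every $x>0$,*

$$\mathbb E\|m_1-\mu\|^2\le Ce^{-c\ell},\qquad \mathbb E\min\{1,x\|G_2\|_2^2/\|G_0\|_2^2\}\le C(x+e^{-c\ell}).$$

*Proof.* In Steps 1–3 the observations are those of $Y^{(n)}$, with $n>3\ell$.

*Step 1: An exact formula.* Let $z=Q^-s_{-n}(\varepsilon)$, and let $\mathfrak G$ be generated by $z$, $X$ and $(Y^{(n)}_t)_{t\le0}$. Put

$$e^n(v)=\Psi_n^{-1}(z,Y^{(n)},v),\qquad A^n(v)=\nabla\Psi_n(e^n(v)).$$

For fixed $X$, Lemma 2 shows that $\varepsilon\mapsto(z,Y^{(n)},Q^+s_0(\varepsilon))$ is a bijection. Its Jacobian determinant is $\det A^n$, because the feedback through lagged $Y$ contributes a unit triangular factor. The joint density of the image is therefore $(G^n)^2$, where

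$$G^n(v)=|\det A^n(v)|^{-1/2}\prod_{-n-q<t\le0}a(e^n_t(v)).$$

This function vanishes outside $\mathcal V$. Hence $\mathbb E[Y^{(n)}_1\mid\mathfrak G]=\langle\varphi_1(s_0(e^n))\rangle_{G^n}$. Changing variables back gives, for every measurable $\Gamma$,

$$\mathbb E\,\frac{\big\||\det A^n|^{-1/2}\,\Gamma(e^n)\big\|_2^2}{\|G^n\|_2^2}\le\int\Gamma(e)^2\,de.\tag{6}$$

Lemma 2 also gives, for $v,v'\in\mathcal V$ and wherever the terms are defined,

$$|e^n_t(v)-e_t(v)|\le Ce^{-c(t+3\ell)},\qquad |e^n_t(v)-e^n_t(v')|,\ |e_t(v)-e_t(v')|\le Ce^{ct}.\tag{7}$$

*Step 2: The determinants.* We claim that, for some $d>0$ not depending on $v$,

$$|\det A^n(v)|=d\,|\det A(v)|\,(1+O(e^{-c\ell})).\tag{8}$$

Let $\tilde A(v)$ be $A(0)$ with the rows of dates $t>-\ell$ taken from $A(v)$. Let $\tilde A^n(v)$ be $A^n(0)$ with the rows of dates $t>-2\ell$ taken from $\tilde A(v)$. By (7), Lemma 2(ii) and the Hölder continuity of $M$, replacing $A,A^n$ by $\tilde A,\tilde A^n$ changes the log-determinants by $O(e^{-c\ell})$.

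Pad $\tilde A(v)$ with an identity block in the upper left corner, so that the two matrices have the same size. They then equal $A_0+\Delta_1$ and $A_0+\Delta_1+\Delta_2$, where $A_0$ is the padded $A(0)$. The matrix $\Delta_1$ is supported on rows of dates $t>-\ell$. The matrix $\Delta_2$ does not depend on $v$ and is supported on columns of dates $t\le-2\ell$.

By Lemma 2(i), $\Delta_2A_0^{-1}\Delta_1$ has norm $O(e^{-c\ell})$, and its rank is at most $r\ell$. Moreover,

$$A_0+\Delta_1+\Delta_2=(A_0+\Delta_2)A_0^{-1}(A_0+\Delta_1)-\Delta_2A_0^{-1}\Delta_1.$$

The first product on the right has a bounded inverse. Taking determinants proves (8), with $d=|\det(A_0+\Delta_2)/\det A_0|$.

*Step 3: The remote density factors.* Let $Z(v)=\prod_{t\le-\ell}a(e^n_t(v))$ and $c_*=d^{-1/2}\min_{\mathcal V}Z$. By (7), changing $v$ decreases the factor at date $t$ by at most $Ce^{ct}1_{[-B,B]^r}(e_t^n(v))$. Telescoping, and then using (4), (7) and (8), gives

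$$|G^n-c_*G_0|\le|\det A^n|^{-1/2}\Gamma_1(e^n),\qquad c_*G_2\le|\det A^n|^{-1/2}\Gamma_2(e^n),$$

where

$$\Gamma_2(e)=C\prod_{t\le-\ell}a(e_t)\prod_{t>-\ell}a_3(e_t),$$

$$\Gamma_1(e)=e^{-c\ell}\Gamma_2(e)+C\sum_{t\le-\ell}e^{ct}1_{[-B,B]^r}(e_t)\prod_{s\ne t}a(e_s).$$

Uniformly in $n$, we have $\|\Gamma_2\|_2\le C$ and $\|\Gamma_1\|_2\le Ce^{-c\ell}$. By (6), the event $\|G^n-c_*G_0\|_2\le\|G^n\|_2/2$ fails with probability at most $Ce^{-c\ell}$. On this event, $c_*>0$ and

$$\|G_2\|_2/\|G_0\|_2\le2c_*\|G_2\|_2/\|G^n\|_2.$$

Thus (6) proves the second assertion for $Y^{(n)}$. From (5)–(7) we also obtain

$$\mathbb E\big\|\mathbb E[Y_1^{(n)}\mid\mathfrak G]-\mu\big\|^2\le Ce^{-c\ell}.\tag{9}$$

*Step 4: The stationary limit.* Given $X$, any fixed finite block of $Y^{(n)}$ has a density bounded uniformly in large $n$, and the same is true of $Y$. Approximation by continuous functions therefore shows that every bounded measurable function of finitely many observations converges in $L^1$ as $n\to\infty$. The second assertion passes to the limit.

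Let $\zeta$ be a bounded vector function of finitely many observations dated $t\le0$. Passing to the limit in (9) gives $\mathbb E\langle Y_1-\mu,\zeta\rangle\le Ce^{-c\ell}\|\zeta\|_2$. Such functions are dense in the $L^2$ space of the observed past, which proves the first assertion. □

### 4.3 Approximation by a network

For a small mesh $h$, set

$$\delta=h^{\beta-1},\qquad \ell=\lceil C_0\log(1/h)\rceil.$$

The constant $C_0$ is large enough that the exponentially small terms are at most $h^{2\beta}$.

In this subsection $h$ is a power of $1/2$. Divide $\mathcal V$ into cells of side $h$. In each cell, take a product Gauss rule that is exact for polynomials of degree $3\lceil\gamma\rceil$. This gives $O(h^{-u})$ nodes $v_i$ with positive weights $w_i$.

**Lemma 4.** *In the setting of Lemma 3, suppose that*

$$|\widehat F_i-F(v_i)|\le C\delta,\qquad |\widehat G_i-G_0(v_i)|\le\ell^C\delta\,G_1(v_i).$$

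*Let $\widehat\mu=\sum_iw_i\widehat F_i\widehat G_i^2\big/\sum_iw_i\widehat G_i^2$, with $0/0=0$. Then $\mathbb E\|\widehat\mu-m_1\|^2\le\ell^C\delta^2$.*

*Proof.* We have $\nabla e(v)=A(v)^{-1}(0,0,I)^\top$. The entries of $A(v)$ are γ-Hölder functions of $e(v)$, and $|A^{-1}|\le C$. Repeated differentiation bounds the γ-Hölder norms of $e_t$, $a(e_t)$, $F$ and $A^{-1}$ by $\ell^C$.

The same bound holds for $\log|\det A(v)|-\log|\det A(0)|$. For $\gamma\le1$ this follows from Lemma 2(ii). For $\gamma>1$ it follows from $\partial\log|\det A|=\operatorname{tr}(A^{-1}\partial A)$. In particular, $|\det A|$ varies by at most a factor of two on each cell.

Apply the Leibniz rule to the top-order Hölder difference quotient of $G_0$ on a cell. There are at most $\ell^C$ terms, and in each of them at most $\lceil\gamma\rceil$ factors $a(e_t)$ are differentiated or differenced. For any point $v$ of the cell, each such factor is bounded by

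$$\ell^C1_{[-B-1,B+1]^r}(e_t(v))\le\ell^{C+1}a_1(e_t(v)).$$

Each remaining density factor is bounded by $a_1(e_t(v))$. The cellwise Taylor polynomials $p_G$ and $p_F$ therefore satisfy

$$\sup_{\rm cell}|G_0-p_G|\le\ell^C\delta\inf_{\rm cell}G_1,\qquad |F-p_F|\le\ell^C\delta.$$

Also $G_1(v_i)\le2\inf_{\rm cell}G_2$. Hence both $\|G_0-p_G\|_2$ and $(\sum_iw_i(\widehat G_i-p_G(v_i))^2)^{1/2}$ are at most $\ell^C\delta\|G_2\|_2$.

The rule integrates $p_G^2$ and $p_Fp_G^2$ exactly. Two applications of (5) give

$$|\widehat\mu-\mu|\le\ell^C\delta+C\min\{1,\ell^C\delta\|G_2\|_2/\|G_0\|_2\}.$$

Lemma 3 completes the proof. □

A separate copy of an approximation to $\varphi^\star$ at every node would require about $h^{-D-u}$ parameters. The next lemma removes the factor $h^{-u}$ by letting all nodes share one table. The sharing device, table lookup by sorting, is classical in parallel computation; see Batcher (1968) for the sorting network. Digit extraction by neural networks goes back to Bartlett, Maiorov and Meir (1998).

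**Lemma 5.** *For small $h$ and $T\ge h^{-D}\ell^C$, there is a network $f^\circ\in\mathcal R(L,S)$ with $L\le\ell^C$ and $S\le h^{-D}\ell^C$ such that*

- *$R(f^\circ)\le\ell^Ch^{2(\beta-1)}$ under the conditions of Theorem 1(i);*
- *$R(f^\circ)\le\ell^Ch^{2\beta}$ under the conditions of Theorem 1(ii).*

*Proof.* We first build a Boolean circuit. Its inputs are the last $3\ell+p+1$ observations, given to accuracy $O(h^{\max(\beta,1)})$. Steps 1–3 treat $u\ge1$.

*Step 1: Tables.* On a sufficiently large fixed cube, store the Taylor coefficients of $\varphi^\star$, $M$ and $a$ on a grid of mesh $h$, using $O(\ell)$ bits per coefficient. There are $O(h^{-D})$ records. A lookup and a polynomial evaluation return $\varphi^\star$ within $Ch^\beta$, and $M$ and $a$ within $C\delta$. The approximation to $a$ is set to zero outside $[-B,B]^r$. We also store $Q^\pm$, $v_i$ and $w_i$ to $O(\ell)$ bits.

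*Step 2: The computation at one node.* We solve $\Psi_{3\ell}(e)=(0,Y,v_i)$ by damped Newton steps from $e^{[0]}=0$. Let $\varrho_j=\Psi_{3\ell}(e^{[j]})-(0,Y,v_i)$. The tables give $\widehat\varrho_j$ within $Ch^\beta$ of $\varrho_j$, and $\widehat A_j$ within $C\delta$ of the Jacobian. Set

$$e^{[j+1]}=e^{[j]}-\lambda\widehat A_j^{-1}\widehat\varrho_j,$$

rounded to accuracy $h^\beta$. The Jacobian is κ-Hölder in operator norm, uniformly in $\ell$, so

$$|\varrho_{j+1}|\le\big(1-\lambda+C\lambda\delta+C\lambda^{1+\kappa}|\varrho_j|^\kappa\big)|\varrho_j|+Ch^\beta.$$

Since $|\varrho_0|\le C$, a small constant $\lambda$ gives $|\varrho_{j+1}|\le(1-\lambda/2)|\varrho_j|+Ch^\beta$ by induction. By Lemma 2(iii), the iterates stay in a fixed cube and come within $Ch^\beta$ of $e(v_i)$ after $O(\ell)$ steps.

At the last iterate, compute the approximations $\widehat F_i$, $\hat a_t$ and $\widehat A$. Then $\det\widehat A=\det A(v_i)(1+O(\ell\delta))$. Compute $w_i\prod_{-\ell<t\le0}\hat a_t^2/|\det\widehat A|$ with relative error $O(\delta)$, as a binary number with $\ell^C$ digits. By (4), the result equals $w_i\widehat G_i^2$ for some $\widehat G_i$ satisfying the hypothesis of Lemma 4.

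Rational linear systems and determinants can be computed in polynomial time (Edmonds, 1967). Each node therefore needs $\ell^C$ gates and $O(\ell)$ rounds of $O(\ell)$ lookups. Binary addition trees and a division then produce $\widehat\mu$ within $\delta$.

*Step 3: Simultaneous lookups.* In each round, list all queries together with all records, and tag every item with its position. Sort the list by cell index, placing each record before the queries for its cell. Copy each record to those queries by a segmented prefix scan. Finally, sort back by the tags.

On $n$ items, Batcher's network uses $O(n\log^2n)$ comparisons in depth $O(\log^2n)$. A doubling scan uses $O(n\log n)$ operations in depth $O(\log n)$. Here $n\le C(h^{-D}+\ell h^{-u})$ and $u\le D$. The entire circuit thus has size $h^{-D}\ell^C$ and depth $\ell^C$.

*Step 4: The invertible cases.* If $u=0$, there is no variable $v$. The sequences $e$ and $\varepsilon$ solve the same system, with different values only at the left boundary. Lemma 2 gives $|F-\varphi^\star(\xi_1)|\le Ce^{-c\ell}$, and Step 2 computes $F$ within $Ch^\beta$.

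Under Assumption 4, start from zero at date $-3\ell$ and iterate $\hat e_t=Y_t-\varphi_t(s_{t-1}(\hat e))$. Use the table for $\varphi^\star$ and clip all arguments to $[-B,B]$. The error at each date is at most $Ch^\beta$ plus $(1-1/B)$ times the largest of the previous $q$ errors. We again obtain $\varphi^\star(\xi_1)$ within $Ch^\beta$.

In both cases $m_1$ is the conditional mean of $\varphi^\star(\xi_1)$ given the observed past. By Jensen's inequality, the mean squared error for $m_1$ is no larger than that for $\varphi^\star(\xi_1)$.

*Step 5: Conversion to an RNN.* Let $W_h$ be the upward block shift and let $v_h=0$. Let $\rho$ write $(Y_{t-1},X_{t-1})+B$ into the last block. The hidden state then stores the required $O(\ell)$ observations.

Rescale each coordinate to $[0,1/2]$ and add a common shift $\zeta\in[0,2^{-b}]$. Extract $b=O(\ell)$ digits by iterating

$$d=\sigma\big(4^b(x-\tfrac12)+1\big)-\sigma\big(4^b(x-\tfrac12)\big),\qquad x\leftarrow2x-d.$$

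The factor $4^b$ is implemented by repeated doubling. The digits are exact unless the initial $x$ lies within $4^{-b}$ of a multiple of $2^{-b}$. Averaging over $\zeta$ gives a fixed shift for which this happens with probability at most $C\ell2^{-b}\le h^{2\beta}$. Because the output is clipped, the exceptional event adds at most $Ch^{2\beta}$ to the risk.

On bits, NOT is $1-x$ and AND is $\sigma(x+y-1)$. Carrying wires through the layers multiplies the size by at most a constant times the depth. The output is a linear combination of bits, and all parameters are bounded by $C$. □

### 4.4 A family of models that is hard to forecast

Let the coordinates of $\varepsilon_t$ be independent, with density $g(x)\propto(1-x^2)_+^{2\lceil\beta\rceil+4}$. Let $X_t$ be i.i.d. uniform on $[-1,1]^k$. Let $\theta$ be a large constant, to be fixed in Lemma 7. For a large integer $K$, put $h=\theta^{-K}$ and $\bar h=\theta^2h$, and define $\delta$ and $\ell$ as before.

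**Definition 4.** *Place $N\asymp\bar h^{-D}$ disjoint cubes $x_i+\bar h(0,1)^D$ in $[-1/8,1/8]^D$. Fix a nonzero smooth function $0\le\chi\le1$ supported in $(0,1)^D$. Let $x^*$ be the coordinate of $x$ that holds the first component of $\varepsilon_{t-q}$. For $\omega\in\{-1,0,1\}^N$, set*

$$\chi_\omega(x)=\sum_i\omega_i\chi\Big(\frac{x-x_i}{\bar h}\Big),\qquad \psi_\omega(x)=h^\beta\sin(x^*/h)\chi_\omega(x),\qquad b_\omega=\frac{\partial\psi_\omega}{\partial x^*}.$$

*With $\iota=(1,0,\dots,0)^\top$, let $\mathrm P_\omega$ be the stationary law of*

$$Y_t=\varepsilon_t-\theta\varepsilon_{t-q}+\psi_\omega(\xi_t)\iota.$$

Derivatives of $\psi_\omega$ of order $j$ are $O(h^{\beta-j})$. The model is therefore a contraction in lagged $Y$, and lag $q$ dominates its moving-average part. Assumptions 1–3 hold with a fixed $B$ and $V_t=(\varepsilon_t,X_t)$. Here $u=qr$, the block $Q^-$ is absent, and we take $Q^+=I$.

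Let $e^0(v)$ solve $Y_t=e_t-\theta e_{t-q}$ backward from $s_0(e)=v$. Let $\xi_t(v)$ be $\xi_t$ with $e^0(v)$ in place of $\varepsilon$. Let $\nu$ be the probability law on $v$ with density proportional to $\prod_{-\ell<t\le0}a(e_t^0(v))^2$. Write $v_*$ for the coordinate of $v$ holding the first component of $e_{1-q}$. Define

$$\mu_0=-\theta\,\mathbb E_\nu v_*,\qquad \tau_t=\operatorname{Cov}_\nu\big(v_*,b_\omega(\xi_t(v))\big),\qquad \Lambda_\omega=\sum_{-\ell/2<t\le0}\tau_t.$$

These quantities are set to zero when $\nu$ is undefined. The statistic $\Lambda_\omega$ is linear in $\omega$, and $|\Lambda_\omega|\le C\ell\delta$.

**Lemma 6.** *The first component of $m_1$ equals $\mu_0-\Lambda_\omega+o(\delta)$ in $L^2(\mathrm P_\omega)$, uniformly in $\omega$, as $h\to0$.*

*Proof.* By Lemma 3, we may replace $m_1$ by $\mu$. The first component of $F(v)$ is $-\theta v_*+O(h^\beta)$, and $|e(v)-e^0(v)|\le Ch^\beta$. Since $a$ is Lipschitz, (4), (5) and Lemma 3 show that replacing $a(e_t(v))$ by $a(e_t^0(v))$ changes $\mu$ by $O(\ell^2h^\beta)$ in $L^2$.

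The matrix $A(v)$ is block triangular. Its diagonal block at date $t$ has determinant $(-\theta)^r(1-b_\omega/\theta)$. Because $b_\omega$ is $C\delta/h$-Lipschitz, evaluating it at $\xi_t(v)$ introduces an error $O(\delta^2)$. Hence $|\det A(v)|^{-1}$ is a constant multiple of

$$1+\theta^{-1}\sum_{-3\ell<t\le0}b_\omega(\xi_t(v))+O(\ell^2\delta^2).$$

Expanding the ratio that defines $\mu$ gives $\mu_0-\sum_{-3\ell<t\le0}\tau_t+O(\ell^2\delta^2)$. For $t\le-\ell/2$, the function $b_\omega(\xi_t(v))$ varies by at most $C\delta\theta^{-\ell/(2q)}/h$. These terms sum to $o(\delta)$ when $C_0$ is large. □

The next lemma shows that the derivative $b_\omega$ survives integration over $v$. The reason is that, at one lag, the remaining uncertainty about the innovation matches the wavelength of the perturbation.

**Lemma 7.** *If $\theta$ is a sufficiently large constant, then $\mathbb E_0\Lambda_\omega^2\ge c\delta^2\,\#\{i:\omega_i\ne0\}/N$ for all small $h$.*

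*Proof.* Until the last line, constants do not depend on $\theta$. Let $\Omega$ be the union of the cubes with $\omega_i\ne0$, and let $\Omega^+$ be its $\bar h$-neighborhood. Put $\pi=\theta^{-pr}\operatorname{vol}(\Omega)$.

Under $\mathrm P_0$, the law $\nu$ is the conditional law of $s_0(\varepsilon)$ given the σ-field $\mathfrak W$ generated by $X$ and $(Y_t)_{q-\ell<t\le0}$. At $v=s_0(\varepsilon)$, we have $\xi_t(v)=\xi_t$.

The vector $\xi_t$ is a linear bijective image of $(\varepsilon_{t-1},\dots,\varepsilon_{t-p-q},X_{t-1})$, with absolute determinant $\theta^{pr}$. On $\{\xi_t\in\Omega^+\}$, these innovations are bounded by $1/4$. All other innovations are independent of $\xi_t$, and $g$ has finite Fisher information. Thus, for every scalar innovation $\epsilon$,

$$\mathbb E_0\big[1_{\Omega^+}(\xi_t)\{1+(g'/g)(\epsilon)^2\}\big]\le C\pi,\qquad \mathbb E_0\chi_\omega(\xi_t)^2\ge c\pi.\tag{10}$$

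Write $t=1-jq-i$ with $0\le i<q$. Exactly one coordinate of $\xi_t(v)$ depends on $v_*$, with coefficient $\theta^{-j}$. That coordinate is $x^*$ if and only if $i=0$.

The coordinate $x^*$ of $\xi_t(v)$ depends on one coordinate $v'$ of $v$, with coefficient $\theta^{-j'}$. Here $j'=j$ if $i=0$, and $j'=j+1$ otherwise. No other coordinate of $\xi_t(v)$ depends on $v'$.

*Step 1: Remote lags.* The coordinates of $v$ are independent under $\nu$. In the definition of $\tau_t$, we may therefore subtract from $b_\omega(\xi_t(v))$ its value at $v_*=0$. If $\theta^{-j}\le\bar h$, the difference vanishes unless $\xi_t(v)\in\Omega^+$.

The derivative of $b_\omega$ is $O(\delta/h)$ in $x^*$ and $O(\delta/\bar h)$ in the other coordinates. Jensen's inequality and (10) give

$$\|\tau_t\|_2\le C\delta\sqrt\pi\times\begin{cases}\theta^{K-j},&i=0,\ j\ge K+1,\\ \theta^{K-2-j},&i\ge1,\ j\ge K-1.\end{cases}$$

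*Step 2: Recent lags.* We have $b_\omega(\xi_t(v))=\theta^{j'}\partial_{v'}\psi_\omega(\xi_t(v))$. The logarithmic derivative of the density of $\nu$ in $v'$ has the form $\mathcal S=\sum_{l\ge0}\theta^{-l}(g'/g)(\epsilon_l)$, for finitely many scalar innovations $\epsilon_l$. Integration by parts gives

$$|\tau_t|\le C\theta^{j'}h\delta\ \mathbb E_0\big[1_\Omega(\xi_t)(1+|\mathcal S|)\mid\mathfrak W\big].$$

By (10), $\|\tau_t\|_2\le C\delta\sqrt\pi\,\theta^{j'-K}$. We use this bound when $j'\le K-1$.

Steps 1 and 2 cover every date except $t_0=1-Kq$. Hence

$$\sum_{t\ne t_0}\|\tau_t\|_2\le C\delta\sqrt\pi/\theta.\tag{11}$$

*Step 3: The lag $t_0$.* The innovation coordinates of $\xi_{t_0}(v)-\xi_{t_0}(0)$ equal $hv$. Put $\alpha=\xi_{t_0}(0)^*/h$ and $\bar\chi=\chi_\omega(\xi_{t_0}(0))$. Both are $\mathfrak W$-measurable, and

$$b_\omega(\xi_{t_0})=\delta\bar\chi\cos(\alpha+v_*)+O(\delta\theta^{-2})1_{\Omega^+}(\xi_{t_0}).$$

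Under $\nu$, the density of $v_*$ is $g$ times a factor whose logarithmic derivative is $\mathcal S'=\sum_{l\ge1}\theta^{-l}(g'/g)(\epsilon_l)$. For continuous $f$, define

$$f^\sharp(x)=g(x)^{-1}\int_{-1}^x(f-\mathbb E_gf)\,g.$$

Unimodality of $g$ gives $|f^\sharp|\le2\sup_{[-1,1]}|f|$. Integration by parts gives $\mathbb E_\nu f(v_*)-\mathbb E_gf=-\mathbb E_\nu[f^\sharp(v_*)\mathcal S']$.

Since $\bar\chi\ne0$ implies $\xi_{t_0}\in\Omega^+$, (10) yields $\|\bar\chi\mathcal S'\|_2\le C\sqrt\pi/\theta$. We may thus replace $\nu$ by $g$ in the covariance, at an $L^2$ cost of $C\delta\sqrt\pi/\theta$.

By symmetry, $\operatorname{Cov}_g(v_*,\cos(\alpha+v_*))=-c_g\sin\alpha$, where $c_g=\int x\sin x\,g(x)\,dx>0$. Also $|\bar\chi-\chi_\omega(\xi_{t_0})|\le C\theta^{-2}1_{\Omega^+}(\xi_{t_0})$. Therefore

$$\big\|\tau_{t_0}+c_g\delta\,\chi_\omega(\xi_{t_0})\sin\alpha\big\|_2\le C\delta\sqrt\pi/\theta.$$

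Finally, $\alpha=\xi_{t_0}^*/h-v_*$, and under $\mathrm P_0$ the innovation $v_*$ is independent of $\xi_{t_0}$. Since $\inf_x\mathbb E_g\sin^2(x-v_*)>0$, (10) gives $\|\chi_\omega(\xi_{t_0})\sin\alpha\|_2\ge c\sqrt\pi$.

Together with (11), this shows that $\|\Lambda_\omega\|_2\ge(c-C/\theta)\delta\sqrt\pi$. Fix $\theta$ large, and note that $\pi\asymp\#\{i:\omega_i\ne0\}/N$. □

Let $\widetilde{\mathrm P}$ be the law of the model with $\omega=0$ and coordinate density

$$\tilde g=(1-\delta^2)g+\tfrac14\delta^21_{[-2,2]}.$$

**Lemma 8.** *For $n\ge1$ consecutive observations, $\operatorname{KL}(\mathrm P_\omega\,\|\,\widetilde{\mathrm P})\le Cn\delta^2$.*

*Proof.* Take the dates $1,\dots,n$. By convexity, we may condition on $X$ and on $(\varepsilon_t)_{t\le-q}$. Define $U$, as a function of $\varepsilon=(\varepsilon_t)_{-q<t\le n}$, by

$$U_t=0\quad(t>n-q),\qquad U_t-\theta U_{t-q}=\psi_\omega(\xi_t)\iota\quad(1\le t\le n).$$

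Then $Y_t=(\varepsilon+U)_t-\theta(\varepsilon+U)_{t-q}$. Contraction in lagged $Y$ gives $|\nabla\xi_t|\le C$. Hence $|U|\le Ch^\beta$ and $|\nabla U|\le C\delta$, so $\varepsilon\mapsto\varepsilon+U$ is a diffeomorphism. By data processing, the divergence is at most

$$\mathbb E\Big[\sum_i\log\frac{g(\varepsilon_i)}{\tilde g(\varepsilon_i+U_i)}-\log\det(I+\nabla U)\Big],$$

where $i$ runs over scalar coordinates.

All eigenvalues of $\nabla U$ are $O(\delta)$, so $-\log\det(I+\nabla U)\le-\operatorname{tr}\nabla U+Cn\delta^2$. Integration by parts gives $-\mathbb E\,\partial_iU_i=\mathbb E[U_i(g'/g)(\varepsilon_i)]$.

Fix the other coordinates, and write $g_U=g(x+U_i)$ and $\tilde g_U=\tilde g(x+U_i)$. Using $\log y\le y-1$, coordinate $i$ contributes at most

$$\int_{-1}^1\Big[\frac{(g-\tilde g_U)^2}{\tilde g_U}+g-\tilde g_U+U_ig'\Big]dx.$$

The last three terms sum to $O(\delta^2)$ by Taylor's formula. Since $\sqrt g$ is Lipschitz, $(g-g_U)^2\le CU_i^2(g_U+U_i^2)$. Also $|\tilde g_U-g_U|\le C\delta^2$ and $\tilde g_U\ge(g_U+\delta^2)/4$. The first term is therefore $O(\delta^2)$ as well. □

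## 5 Proofs of the Main Results

*Proof of Theorem 1.* Let $s=\beta-1$ in part (i) and $s=\beta$ in part (ii). Take a dyadic $h\asymp T^{-1/(2s+D)}$. Lemmas 1 and 5 give

$$\mathbb ER(\widehat f)\le C\big(h^{2s}+h^{-D}/T\big)\log^CT\le CT^{-2s/(2s+D)}\log^CT.\qquad\square$$

*Proof of Theorem 2.* Use the models of Definition 4. Let $K$ be the smallest integer for which $T\delta^2\le c_1h^{-D}$, where $c_1$ is a small constant. Then $\delta^2\asymp T^{-2(\beta-1)/(2(\beta-1)+D)}$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives a subset of $\{0,1\}^N$ with at least $2^{N/8}$ elements and pairwise Hamming distances at least $N/8$. Draw $\omega$ uniformly from this subset.

*Step 1: Decoupling the last window.* Let $\mathcal K_n$ be the average over $\omega$ of the divergence in Lemma 8. Since $0\le\mathcal K_n\le Cn\delta^2$, some $n\in[T+\ell,2T]$ satisfies $\mathcal K_n-\mathcal K_{n-\ell}\le C\ell\delta^2$.

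By stationarity, we may let the current path end at date $0$. Give the forecaster its last $n$ observations, which can only help. Let $\mathcal Z$ denote the last $\ell$ of them, and let $\mathcal D$ denote all remaining data, including the training path.

Let $\mathrm P'$ be the joint law that keeps the distribution of $(\omega,\mathcal D)$ but draws $\mathcal Z$ from $\widetilde{\mathrm P}(\cdot\mid\mathcal D)$. By the chain rule and Pinsker's inequality, $\mathrm P'$ is within $C\sqrt\ell\,\delta$ of the true joint law in total variation.

*Step 2: Separation.* Each $\Lambda_\omega$ depends only on $(Y_t)_{q-\ell<t\le0}$ and $(X_t)_{-\ell<t\le0}$. Under $\widetilde{\mathrm P}$, these variables are independent of $\mathcal D$, and their law is within $C\ell\delta^2$ of their law under $\mathrm P_0$. Linearity in $\omega$ and Lemma 7 give, for $\omega\ne\omega'$,

$$\widetilde{\mathbb E}\big[(\Lambda_\omega-\Lambda_{\omega'})^2\mid\mathcal D\big]\ge c\delta^2-C\ell^3\delta^4\ge c\delta^2/2.\tag{12}$$

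*Step 3: Testing.* Given a forecast $\widehat m$, subtract its first component from $\mu_0$ and clip the result to $[-C\ell\delta,C\ell\delta]$. Call this $\widehat\Lambda(\mathcal D,\mathcal Z)$. By Lemma 6 and Step 1,

$$\mathbb E'(\widehat\Lambda-\Lambda_\omega)^2\le2\,\mathbb E\|\widehat m-m_1\|^2+o(\delta^2),\tag{13}$$

where both expectations include the average over $\omega$.

Choose $\widehat\omega$ to minimize the distance between $\widehat\Lambda(\mathcal D,\cdot)$ and $\Lambda_{\widehat\omega}$ in $L^2(\widetilde{\mathrm P}(\cdot\mid\mathcal D))$. This test depends only on $\mathcal D$. By Lemma 8, the mutual information between $\omega$ and $\mathcal D$ is at most $CT\delta^2\le Cc_1N$. For small $c_1$ and large $T$, Fano's inequality gives $\mathrm P'(\widehat\omega\ne\omega)\ge1/2$.

By (12) and the triangle inequality, the left side of (13) is at least $c\delta^2$. The average risk, and hence the maximal risk, is therefore at least $c\delta^2$ for large $T$. □
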